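\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\phat}{\hat{p}}
\newcommand{\pbar}{\bar{p}}
\newcommand{\thetahat}{\hat{\theta}}
\newcommand{\sigmahat}{\hat{\sigma}}
\newcommand{\toP}{\overset{p}{\to}}
\newcommand{\toD}{\overset{d}{\to}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\quad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A One-Lemma Proof of the Statistical Guarantee\\ for Pro-Active Inference}
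\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Confidence intervals for benchmark accuracy are harder to justify when the questions are chosen adaptively. \citet{wu2026efficient} justify theirs by showing that the \textit{Pro-Active Inference} (PAI) estimator is unbiased and, once studentized, asymptotically standard normal. Their proof quotes three martingale results: a central limit theorem, a comparison theorem for quadratic variations, and Lenglart's inequality. We prove the same theorem, for the same variance estimator and under the same regularity conditions, without quoting any of them. One short characteristic-function computation yields (a) the normal limit; (b) the limit of the sum of squared increments; and (c) the negligibility of every other term in the variance estimator. The deepest result we cite is L\'evy's continuity theorem.
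\end{abstract}

\section{Introduction}

\runin{Motivation}Running a large language model (LLM) on every question of a benchmark is costly. Factorized Active Querying \citep{wu2026efficient} lowers the cost by using past answers both to predict the unseen ones and to choose the next question. Its confidence intervals (CIs) rest on one result, Theorem 3.1 of that paper, which holds whether or not the predictions are accurate. A reader who wants to verify this guarantee from first principles must read its proof and then the proofs of three general martingale theorems. We show that one elementary argument can replace all three.

\runin{Problem description}A bank of $N$ questions has fixed, unknown outcomes $z_1,\dots,z_N\in\{0,1\}$, and the target is $\theta:=N^{-1}\sum_j z_j$. From $n$ adaptively sampled questions, PAI computes an estimate $\thetahat_n$ and a variance estimate $\sigmahat_n^2$.\footnote{Our $n$ and $N$ are the $n_b$ and $N_q$ of \citet{wu2026efficient}.} The task is to show that $\E[\thetahat_n]=\theta$ and that $\sqrt n(\thetahat_n-\theta)/\sigmahat_n\toD\Normal(0,1)$. The regularity conditions are three limits in probability. They provide no uniform lower bound on the sampling probabilities, no moment bounds beyond the second, and no control of unconditional variances, so a proof at full strength cannot use these.

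\runin{Our contributions}The usual proof of the martingale central limit theorem (CLT) uses only two facts about $e^{iax}$: it has modulus one, and it has a second-order Taylor expansion at zero. Both remain true of $e^{iax+ibx^2}$. Running the argument once with this function, and allowing the limiting variance to be zero, gives a single lemma that supplies every limit we need:
\begin{enumerate}[noitemsep, topsep=2pt, label=(\alph*)]
    \item The \underline{normal limit} of the estimator comes from $b=0$.
    \item The \underline{main term} of the variance estimate converges by the case $a=0$.
    \item The \underline{error terms} of the variance estimate vanish by the zero-variance case.
\end{enumerate}
The rest is one algebraic identity for $\sigmahat_n^2$. Appendix~\ref{app:proofs} contains the whole proof, including that of the lemma.

\section{Related Work}

\runin{Pro-Active Inference}The closest work is the original proof \citep[Appendix A.4]{wu2026efficient}. It obtains the normal limit from the martingale CLT in \citet{hall1980}. It then computes the average conditional variance, writes it as a difference $A-B$, and shows that $A$ and $B$ are each estimated consistently. This takes Theorem 2.23 of \citet{hall1980} and two applications of Lenglart's inequality. We keep the original unbiasedness calculation, and our identity for $\sigmahat_n^2$ merges the two expansions of squares made there. The difference lies in how the limits are proved (Table~\ref{tab:comparison}).

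\runin{Inference after adaptive sampling}PAI builds on the active inference of \citet{zrnic2024}, whose sequential version also rests on a martingale CLT. \citet{wu2026proactive} and \citet{ashouritaklimi2026} prove studentized limit theorems for related estimators that sample without replacement. Both invoke a martingale CLT, and both assume a lower bound on the sampling probabilities and fourth-moment control, so their theorems do not contain the one studied here. For adaptive experiments, \citet{saco2026} quotes a self-normalized martingale CLT. Quoting such a result here would assume the main part of what we prove.

\runin{Martingale limit theory}The conclusions of our lemma are classical, and so are the devices in its proof. Stopping the conditional variance and telescoping a compensated characteristic function is the standard route to the martingale CLT; see \citet{brown1971} and especially \citet[Theorem 35.12]{billingsley1995}. For $b=0$, our argument is a condensed form of the latter. The link between a normal limit and a law of large numbers for the squares goes back to \citet{raikov1938}. \citet{mcleish1974} gives a short proof of a martingale CLT that takes convergence of the sum of squares as a hypothesis, whereas we must establish it. Finally, \citet{logan1973} used the joint characteristic function of a sum and its sum of squares to study self-normalized i.i.d.~sums. Our contribution is to put this joint transform into the telescoping argument and to show that PAI then needs no further martingale estimate.

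\section{Method}

\subsection{Pro-Active Inference: The Statement to Be Proved}
\label{sec:pai}

Let $\F_t$ be the $\sigma$-field generated by the first $t$ queries and their outcomes. Round $t$ uses predictions $\phat_j^{(t-1)}\in[0,1]$ and sampling probabilities $q_t(j)>0$, for $j=1,\dots,N$, all of them $\F_{t-1}$-measurable. Given $\F_{t-1}$, the next index $I_t$ has law $q_t$. The estimators of \citet{wu2026efficient} are
\begin{align}
    \thetahat_n &:= \frac1n\sum_{t=1}^n\phi_t,\qquad
    \phi_t := \frac1N\sum_{j=1}^N\phat_j^{(t-1)}+\frac{z_{I_t}-\phat_{I_t}^{(t-1)}}{Nq_t(I_t)},\label{eq:estimator}\\
    \sigmahat_n^2 &:= \frac1{nN^2}\sum_{t=1}^n\frac{\bigl(z_{I_t}-\phat_{I_t}^{(t-1)}\bigr)^2}{q_t(I_t)^2}
    -\frac1{nN^2}\sum_{t=1}^n\Biggl(\frac1n\sum_{s=1}^n\frac{z_{I_s}}{q_s(I_s)}-\sum_{j=1}^N\phat_j^{(t-1)}\Biggr)^2.\label{eq:variance}
\end{align}
The bank, budget, predictions, and policy may all depend on an index $m$, which we omit. Limits are taken as $m\to\infty$, with $n\to\infty$.

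\begin{theorem}[\citealp{wu2026efficient}]\label{thm:main}
(a) For every $m$, $\E[\thetahat_n]=\theta$. (b) If Assumptions \ref{ass:variance}--\ref{ass:control} hold (variance stabilization, Lindeberg, and conditional variance control), then $\sigmahat_n^2$ converges in probability to the limiting variance $\sigma^2$, and
\[
    \sqrt n\,(\thetahat_n-\theta)/\sigmahat_n\toD\Normal(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. It follows that the Wald CI with center $\thetahat_n$ and standard error $\sigmahat_n/\sqrt n$ has asymptotically nominal coverage.\footnote{The ratio may be defined arbitrarily on $\{\sigmahat_n^2\le0\}$, an event whose probability tends to zero. The original statement also assumes $n\le N$, which is not needed.}

\subsection{A Joint Limit for the Sum and the Sum of Squares}

Write $\E_{t-1}[\cdot]:=\E[\,\cdot\mid\F_{t-1}]$. The following is our only lemma (proof in Appendix~\ref{app:lemma}).

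\begin{lemma}\label{lem:joint}
For each $m$, let $x_1,\dots,x_n$ be real, square-integrable, and adapted to a filtration $(\F_t)$, with $\E_{t-1}[x_t]=0$. Suppose that, for a constant $\sigma\in[0,\infty)$ and every $\epsilon>0$,
\begin{equation}\label{eq:hypotheses}
    \sum_{t=1}^n\E_{t-1}[x_t^2]\toP\sigma^2,\qquad
    \sum_{t=1}^n\E_{t-1}\bigl[x_t^2\,\one(|x_t|>\epsilon)\bigr]\toP0.
\end{equation}
Then $\sum_t x_t\toD\Normal(0,\sigma^2)$ and $\sum_t x_t^2\toP\sigma^2$.
\end{lemma}

The two conclusions cost no more than one, because
\[
    e^{iax+ibx^2}=1+iax+\bigl(ib-a^2/2\bigr)x^2+O(|x|^3).
\]
Conditional expectation removes the linear term. Tracking the squares therefore changes only the constant that multiplies the conditional variance, from $-a^2/2$ to $ib-a^2/2$.

When $\sigma=0$, the first condition in \eqref{eq:hypotheses} implies the second, and $\Normal(0,0)$ is the point mass at zero. The lemma then becomes a weak law for martingale differences:
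\begin{equation}\label{eq:weak-law}
    \sum_{t=1}^n\E_{t-1}[x_t^2]\toP0\quad\Longrightarrow\quad\sum_{t=1}^n x_t\toP0.
\end{equation}
This handles the gap between $\sigmahat_n^2$ and $n^{-1}\sum_t(\phi_t-\theta)^2$, which is controlled by two averages of martingale differences (Eq.~\ref{eq:identity}).

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Step & \citet{wu2026efficient} & This paper\\
\midrule
Normal limit & Martingale CLT (quoted) & Lemma~\ref{lem:joint}, first conclusion\\
Sum of squares & Hall--Heyde Theorem 2.23 (quoted) & Lemma~\ref{lem:joint}, second conclusion\\
Two error terms & Lenglart's inequality (quoted) & Lemma~\ref{lem:joint} with $\sigma=0$\\
Conditional variance & Computed and split as $A-B$ & Never computed\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs of Theorem~\ref{thm:main}(b).}}
\label{tab:comparison}
\end{table}

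\section{Discussion and Conclusion}

We derived the PAI guarantee from one telescoping sum and one identity. The proof needs no maximal inequality, no truncation and recentering of large increments, and no separate argument for the sum of squares.

The identity also isolates the role of the third assumption. It is used once, to show that the inverse-probability-weighted average of the outcomes inside \eqref{eq:variance} is consistent. Appendix~\ref{app:third} shows that the assumption cannot be deleted for this variance estimator, but is unnecessary for the sample variance of the $\phi_t$. Like the original theorem, our result is asymptotic and takes variance stabilization as given. Verifying that condition for a particular adaptive policy is a separate problem.

\appendix

\section{Proofs}
\label{app:proofs}

We use three standard facts about convergence.
\begin{enumerate}[noitemsep, topsep=2pt, label=(\alph*)]
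    \item \textit{L\'evy's continuity theorem:} if $\E[e^{iaX_m}]\to\E[e^{iaX}]$ for every real $a$, then $X_m\toD X$. If $X$ is constant, this gives $X_m\toP X$.
    \item \textit{Slutsky's theorem:} if $X_m\toD X$ and $s_m\toP s$ for a constant $s\ne0$, then $X_m/s_m\toD X/s$.
    \item \textit{Bounded convergence:} if the $X_m$ are uniformly bounded and $X_m\toP0$, then $\E[X_m]\to0$.
\end{enumerate}
All sums over $t$ run from $1$ to $n$.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:theorem}

\subsubsection{Definitions and Assumptions}

Set
\[
    Y_t:=\frac{z_{I_t}}{Nq_t(I_t)},\qquad
    W_t:=\frac{\phat_{I_t}^{(t-1)}}{Nq_t(I_t)},\qquad
    \pbar_t:=\frac1N\sum_{j=1}^N\phat_j^{(t-1)},
\]
so that, by \eqref{eq:estimator},
\begin{equation}\label{eq:increment}
    \Delta_t:=\phi_t-\theta=(Y_t-\theta)-(W_t-\pbar_t).
\end{equation}
For fixed $m$, these variables take finitely many values, so all their moments exist. The following are Assumptions A.1--A.3 of \citet{wu2026efficient}.

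\begin{assumption}[Variance stabilization]\label{ass:variance}
$n^{-1}\sum_t\Var(\Delta_t\mid\F_{t-1})\toP\sigma^2$ for a constant $\sigma\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Lindeberg condition]\label{ass:lindeberg}
$n^{-1}\sum_t\E_{t-1}\bigl[\Delta_t^2\,\one(|\Delta_t|>\epsilon\sqrt n)\bigr]\toP0$ for every $\epsilon>0$.
\end{assumption}

\begin{assumption}[Conditional variance control]\label{ass:control}
$n^{-2}\sum_t\Var(W_t\mid\F_{t-1})\toP0$.
\end{assumption}

\subsubsection{Unbiasedness and Studentized Normality via Lemma \ref{lem:joint}}

Averaging over $I_t\sim q_t$ cancels the weights, so $\E_{t-1}[Y_t]=\theta$ and $\E_{t-1}[W_t]=\pbar_t$. By \eqref{eq:increment}, $\E_{t-1}[\Delta_t]=0$. Since $\thetahat_n-\theta=n^{-1}\sum_t\Delta_t$, part (a) follows.

Assumptions \ref{ass:variance}--\ref{ass:lindeberg} are the conditions \eqref{eq:hypotheses} for $x_t=\Delta_t/\sqrt n$. Lemma~\ref{lem:joint} therefore gives
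\begin{equation}\label{eq:two-limits}
    \sqrt n\,(\thetahat_n-\theta)\toD\Normal(0,\sigma^2),\qquad \frac1n\sum_t\Delta_t^2\toP\sigma^2.
\end{equation}
Let $D:=n^{-1}\sum_t(Y_t-\theta)$, and let $\mu_t:=\theta-\pbar_t$, which is $\F_{t-1}$-measurable and lies in $[-1,1]$. Since $Y_t-W_t=\Delta_t+\mu_t$, definition \eqref{eq:variance} reads
\begin{equation}\label{eq:identity}
    \sigmahat_n^2=\frac1n\sum_t\bigl[(\Delta_t+\mu_t)^2-(D+\mu_t)^2\bigr]
    =\frac1n\sum_t\Delta_t^2+\frac2n\sum_t\mu_t\Delta_t-D\Bigl(D+\frac2n\sum_t\mu_t\Bigr).
\end{equation}
Both $\mu_t\Delta_t$ and $Y_t-\theta=\Delta_t+(W_t-\pbar_t)$ are martingale differences, and each has conditional variance at most $2\Var(\Delta_t\mid\F_{t-1})+2\Var(W_t\mid\F_{t-1})$. By Assumptions \ref{ass:variance} and \ref{ass:control}, these bounds sum to $o_p(n^2)$. Hence \eqref{eq:weak-law} gives $n^{-1}\sum_t\mu_t\Delta_t\toP0$ and $D\toP0$. Now \eqref{eq:two-limits} and \eqref{eq:identity} yield $\sigmahat_n^2\toP\sigma^2>0$, and Slutsky's theorem proves part (b). \qed

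\subsection{Proof of Lemma \ref{lem:joint}}
\label{app:lemma}

Put $v_t:=\E_{t-1}[x_t^2]$, $V_t:=v_1+\dots+v_t$, and $K:=\sigma^2+1$.

\runin{Stopping}We may assume that $V_n\le K$. Indeed, $V_t$ is $\F_{t-1}$-measurable and nondecreasing in $t$, so the variables $x_t\one(V_t\le K)$ are martingale differences whose conditional variances sum to at most $K$. Substituting them for the $x_t$ changes none of the sums in the lemma on the event $\{V_n\le K\}$, whose probability tends to one.

Let $g(x):=\min(x^2,|x|^3)$ and $\ell_t:=\E_{t-1}[g(x_t)]$. For every $\epsilon>0$ we have $g(x)\le\epsilon x^2+x^2\one(|x|>\epsilon)$, so $\sum_t\ell_t\le\epsilon K+o_p(1)$ by \eqref{eq:hypotheses}. Thus $\sum_t\ell_t\toP0$. Since also $\sum_t\ell_t\le V_n\le K$, bounded convergence gives
\begin{equation}\label{eq:remainder}
    \sum_t\E[\ell_t]\to0.
\end{equation}

\runin{One increment}Fix real $a$ and $b$, and set
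\[
    f(x):=e^{iax+ibx^2},\qquad c:=ib-a^2/2.
\]
Constants in $O(\cdot)$ depend only on $a$, $b$, and $K$. For all real $x$,
\[
    f(x)=1+iax+cx^2+O(g(x)).
\]
For $|x|\le1$ this is Taylor's theorem, and for $|x|>1$ the remainder has modulus at most $(2+|a|+|c|)x^2$. Moreover, $x^2\le\sqrt{g(x)(1+x^2)}$, so Cauchy--Schwarz gives $v_t^2\le\ell_t(1+v_t)\le(1+K)\ell_t$. Using $\E_{t-1}[x_t]=0$ and $e^{cv_t}=1+cv_t+O(v_t^2)$, we obtain
\begin{equation}\label{eq:one-step}
    \E_{t-1}[f(x_t)]=1+cv_t+O(\ell_t)=e^{cv_t}+O(\ell_t).
\end{equation}

\runin{Telescoping}Let $M_0:=1$ and $M_t:=e^{-cV_t}f(x_1)\cdots f(x_t)$. Because $|f|=1$, we have $|M_{t-1}e^{-cv_t}|=|M_t|\le e^{a^2K/2}$. By \eqref{eq:one-step},
\[
    \E_{t-1}[M_t-M_{t-1}]=M_{t-1}e^{-cv_t}\bigl(\E_{t-1}[f(x_t)]-e^{cv_t}\bigr)=O(\ell_t).
\]
Taking expectations, summing over $t$, and applying \eqref{eq:remainder} gives $\E[M_n]\to1$. The variable $M_n(e^{cV_n}-e^{c\sigma^2})$ is uniformly bounded and tends to zero in probability, so
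\[
    \E\Bigl[\exp\Bigl(ia\sum_t x_t+ib\sum_t x_t^2\Bigr)\Bigr]
    =\E\bigl[M_ne^{cV_n}\bigr]\to e^{c\sigma^2}=e^{-a^2\sigma^2/2}\,e^{ib\sigma^2}.
\]
By L\'evy's continuity theorem, the case $b=0$ gives $\sum_t x_t\toD\Normal(0,\sigma^2)$, and the case $a=0$ gives $\sum_t x_t^2\toP\sigma^2$. \qed

\section{Investigating the Role of Conditional Variance Control}
\label{app:third}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. It addresses whether Assumption~\ref{ass:control} could be removed.

\begin{proposition}
(a) Under Assumptions \ref{ass:variance}--\ref{ass:lindeberg} alone, $\sqrt n(\thetahat_n-\theta)/s_n\toD\Normal(0,1)$, where $s_n^2:=n^{-1}\sum_t(\phi_t-\thetahat_n)^2$.
(b) There is a sequence of problems with $n\le N$ that satisfies Assumptions \ref{ass:variance}--\ref{ass:lindeberg} and has $\sqrt n(\thetahat_n-\theta)/\sigmahat_n\toD\Normal(0,4/3)$.
\end{proposition}

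\begin{proof}
(a) We have $s_n^2=n^{-1}\sum_t\Delta_t^2-(\thetahat_n-\theta)^2$. The claim follows from Slutsky's theorem and \eqref{eq:two-limits}, which did not use Assumption~\ref{ass:control}.

(b) Let $n\ge2$, $N=5n$, and $\delta=n^{-2}$, and use the same predictions and policy in every round. A first block of $n$ questions has outcomes and predictions equal to $1$, and shares sampling mass $\delta$ equally. The other $4n$ questions have prediction $1/2$ and share mass $1-\delta$ equally; half of them have outcome $1$. Then $\theta=\pbar_t=3/5$, so $\mu_t=0$.

Put $h:=2/(5(1-\delta))$. The increment $\Delta_t$ is $0$ on the first block and $\pm h$ elsewhere, so Assumptions \ref{ass:variance}--\ref{ass:lindeberg} hold with $\sigma^2=4/25$. With probability at least $1-1/n$, the first block is never sampled. On that event $W_t=h$ for all $t$, and \eqref{eq:increment} gives $D=(\thetahat_n-\theta)+h-3/5$. Hence $D\toP-1/5$. By \eqref{eq:two-limits} and \eqref{eq:identity}, $\sigmahat_n^2\toP4/25-1/25=3/25$, and Slutsky's theorem gives the claim.
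\end{proof}

The sample variance in (a) is a familiar choice; \citet{ashouritaklimi2026} use a weighted version of it for sampling without replacement. The example in (b) relies on very small sampling probabilities and cannot arise under the uniform mixing used by \citet{wu2026efficient}. There, $q_t(j)\ge\tau/N$ for a fixed $\tau>0$, so $0\le W_t\le1/\tau$ and Assumption~\ref{ass:control} holds.

\end{document}
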